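\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Options and the Limits of Investors' Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{GL} show that an investor who trades a firm's stock before issuing a verifiable report always discloses her initial evidence but withholds moderate additional evidence. We determine how far these results can be pushed when she can also trade fairly priced derivatives under the same exposure limit. Her information becomes public anyway with probability $q<1$, and equilibria satisfy a weak truth-leaning condition. First, some menu of derivatives supports full disclosure if and only if the news in the initial evidence always lies between the means of the bottom and top $(1-q)/2$ of the distribution of her news. If the initial evidence is unbounded, no menu eliminates misleading disclosure. Second, with options at all strikes and $q>0$, quantiles replace these tail means, and even the initial evidence may be suppressed. It is disclosed for all distributions if and only if the probability $\alpha$ of having it is at most $(1+q)/2$. Above this threshold, the sharp bound on the probability of suppression is $\frac12-\frac{1-\alpha}{1-q}$. Third, when $q=0$, silence conceals at most a share $\alpha^2/(4+\alpha^2)$ of the variance of her news under any menu. One straddle suffices to approach this bound.
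\end{abstract}

\section{Introduction}

Investors who publish research on a firm usually trade before they publish. \citet{GL} show that this changes the economics of voluntary disclosure. The manager in \citet{Dye} wants a high price, whereas an investor who can go long or short wants a large price move. Such an investor always discloses her initial evidence, although the market cannot tell whether she has any. Disclosure is still incomplete. She withholds moderate additional evidence, and her report sometimes pushes the price in the wrong direction.

The force behind these results is the freedom to choose a position. In Gao and Lu's model, that freedom extends only to the stock. Options are also traded around investors' reports \citep{Mitts}, and they allow bets on where the price will land. This raises two questions. Can a richer set of positions deliver full disclosure of the additional evidence? And does disclosure of the initial evidence survive? We give sharp answers to both.

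We keep Gao and Lu's evidence structure and their limit of one share of exposure, and let the investor choose from a menu of derivatives. Each derivative sells at its expected payoff. Her preferences over stock prices are therefore an equilibrium object: her disclosure strategy determines derivative prices, which in turn determine what she wants to disclose. With probability $q$, her information becomes public whatever she reports.

Our first result gives the exact limit of what derivatives can achieve. Take the distribution of the investor's news, and compute the means of its bottom and top $(1-q)/2$. Some menu supports full disclosure if and only if the news in the initial evidence never leaves the interval between these two means. The reason is that telling the truth can earn at most the premium on a straddle, while hiding behind a strong initial finding earns at least the profit on the stock. We construct a menu for which this is the only obstacle. When the initial evidence is unbounded, the probability of misleading disclosure has a positive lower bound that holds for all menus at once.

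Our second result concerns a market with options at all strikes and $q>0$. A report can then serve as a cover for different news only if its price lies outside the central share $q$ of the price distribution. As a consequence, each of Gao and Lu's two findings can be reversed. If the initial evidence is always central, full disclosure is the unique outcome. If the news is sufficiently skewed, the investor suppresses even the initial evidence. Consider an investigation that usually finds a firm to be sound and occasionally uncovers fraud. The market regards a small price rise as the likely outcome, so an unchanged price is a surprise. An investor who finds the firm sound can bet on that surprise and produce it by staying silent. Suppression occurs for some distribution exactly when her probability of having evidence exceeds $(1+q)/2$, and we find the sharp bound on its frequency.

Finally, we ask how much silence can hide under an arbitrary menu, taking $q=0$. One straddle can support an equilibrium in which the initial evidence is almost always suppressed. Yet under every menu, silence conceals less than one fifth of the variance of the investor's news. No smaller constant works.

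\subsection{Related Literature}

The closest work is \citet{GL}, which builds on \citet{Dye} and \citet{JK}. The evidence structure, the timing, the absence of price impact, and the notion of misleading disclosure are theirs. Their equilibrium is the special case of ours in which only the stock is traded. Our equilibrium condition is adapted from the truth-leaning refinement of \citet{HKP}.

\citet{SW} and \citet{HKR} give conditions for full disclosure under general preferences. Their arguments use skeptical beliefs after incomplete reports. Such beliefs are unavailable here, because honest investors also issue incomplete reports. \citet{Einhorn} and \citet{BZ} study senders who do not simply want a higher valuation, and \citet{GT} allow general type-independent preferences. In these papers, the sender's payoff function is a primitive. Our sender buys hers at equilibrium prices. Her incentive to produce an outcome that others consider unlikely resembles the incentive in the forecasting contest of \citet{OS}.

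\citet{Back} studies informed option trading without disclosure, and \citet{Smith} prices options around a given disclosure event. \citet{Szydlowski} studies the joint choice of a security and a disclosure policy under commitment. We know of no earlier characterization of the voluntary disclosure that derivatives can support. We use two standard tools: the formula for the Wasserstein distance on the line, and the representation of tail means in \citet{RU}.

Section \ref{s:model} sets up the model, and Section \ref{s:eq} states the main results. Section \ref{s:emp} draws out their empirical content. Section \ref{s:ext} considers the worst menus, and Section \ref{s:con} discusses limitations. Proofs are in the appendix.

\section{Model}\label{s:model}

\noindent\textbf{Information structure:} Firm value is $\theta=rx$, where $r$ and $x$ are independent and integrable. The initial evidence $r>0$ has mean $r_0$ and a density that is positive on an interval, bounded or not, and zero elsewhere. The additional evidence $x$ has mean $\mu_0>0$ and a density that is positive on $\mathbb R$. The investor learns $r$ with probability $\alpha\in(0,1)$. If she does, she also learns $x$ with probability $\beta\in(0,1)$. She is thus \emph{uninformed}, \emph{partially informed}, or \emph{informed}.

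We measure all prices and values as deviations from the initial price $r_0\mu_0$. The investor's \emph{news} $v$ is her expectation of firm value. For the three kinds of investor it equals, respectively,
\[
0,\qquad m=(r-r_0)\mu_0,\qquad y=rx-r_0\mu_0 .
\]
The news has mean zero. Its distribution function $G$ is strictly increasing, and its only atom is at zero. The support $I$ of $m$ is a closed interval with zero in its interior.

\medskip\noindent\textbf{The investor's disclosure:} She can stay silent, issue a \emph{simple} report of $r$ if she knows $r$, or issue an \emph{elaborate} report of $(r,x)$ if she knows both. The resulting prices are $d$, $s=s(r)$, and $y$. Let $Q$ be the price that results from her choice. She \emph{suppresses} the initial evidence if she knows $r$ and stays silent, and $\omega$ denotes the probability of this event. \emph{Full disclosure} means that she almost surely reports all she knows. As in Gao and Lu, an informed investor's simple report is \emph{misleading} if $s$ and $y$ have opposite signs.

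\medskip\noindent\textbf{Other information sources:} With independent probability $q\in[0,1)$, other sources reveal what the investor knows, and the final price $P$ equals $v$. Otherwise $P=Q$. Gao and Lu let other sources reveal $\theta$ itself. The two assumptions give identical expected profits on stock positions, and they coincide when $q=0$.

\medskip\noindent\textbf{Trading:} A position is a payoff function $f$ of the final price with $|f(z)-f(z')|\le|z-z'|$. Exposure is thus at most one share at every price. The position costs $E[f(P)]$, is not observed by the market, and does not move prices. Adding a constant to $f$ leaves profit unchanged, so we identify functions that differ by a constant. A \emph{menu} $\mathcal M$ is a set of positions that contains the stock, $f(z)=z$, and is closed under sign changes, convex combinations, and pointwise limits. The smallest menu, $\{\rho z:|\rho|\le1\}$, is Gao and Lu's. The largest is the \emph{complete menu} of all positions, which represents options at every strike.

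The order of events is as follows.
\begin{itemize}
\item At date 1, the investor receives her information and chooses a position.
\item At date 2, she chooses a report. Other sources then reveal her information with probability $q$.
\item At date 3, the position is settled at the price $P$.
\end{itemize}
An investor with news $z$ whose report is priced at $p$ expects to earn
\begin{equation}\label{e:profit}
\Pi(z,p)=\max_{f\in\mathcal M}\big\{(1-q)f(p)+qf(z)-E[f(P)]\big\}.
\end{equation}
The maximum exists by the Arzel\`a--Ascoli theorem and dominated convergence.

\begin{definition}\label{d:eq}
An equilibrium consists of a possibly mixed reporting strategy and prices such that:
\begin{enumerate}
\item Every type uses only feasible reports that maximize \eqref{e:profit}, where $P$ has the distribution generated by the strategy and prices.
\item The price $d$ follows Bayes' rule. So does $s(r)$ whenever the simple report has positive probability given $r$.
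\item For each $r$, either the partially informed investor issues the simple report with probability one, or that report is taken at face value: $s(r)=m$.
\end{enumerate}
\end{definition}

Condition 3 is a weak form of truth-leaning. It imposes nothing when the initial evidence is always disclosed. Gao and Lu use the refinement of \citet{BC} instead. We show below that ours selects the same outcome in their model.

\section{Equilibrium}\label{s:eq}

\subsection{Preliminary Analysis}

Let $W(c)=E|v-c|$. This is the price, under full disclosure, of a straddle with strike $c$.

\begin{lemma}\label{l:basic}
Under any menu, every equilibrium has the following properties.
\begin{enumerate}
\item For all $z$, $p$, and $c$,
\[
|(1-q)p+qz|\le\Pi(z,p)\le(1-q)E|P-p|+qE|P-z|,\qquad E|P-c|\le W(c).
\]
\item If an investor with news $z$ suppresses the initial evidence with positive probability, then $\Pi(z,d)\ge\Pi(z,z)$.
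\item Fix $r$, and let $\varphi(y)$ be the informed investor's probability of issuing the simple report. Then
\begin{gather}
(1-\beta)(m-s)+\beta E[(y-s)\varphi(y)\mid r]=0,\label{e:bayes}\\
|s-m|\le\frac{\beta}{1-\beta}E\big[|y-m|\mid r\big].\label{e:near}
\end{gather}
\end{enumerate}
\end{lemma}

Suppose that only the stock is traded, so that $\Pi(z,p)=|(1-q)p+qz|$. If $d<0$, Bayes' rule requires some silent investors to have news $z<d$, which violates Part 2. The case $d>0$ is symmetric. With $d=0$, Part 2 rules out the suppression of any nonzero news. Hence $\omega=0$, which is Gao and Lu's Proposition 1. The remaining conditions are those of their Proposition 2.

\subsection{Main Results}

Set $\tau=(1-q)/2$. Let $\ell$ and $u$ be the quantiles of $G$ at levels $\tau$ and $1-\tau$. They are unique because $G$ is strictly increasing. The means of the bottom and top $\tau$ of the news distribution are
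\[
L=\ell-\frac{E(\ell-v)^+}{\tau},\qquad R=u+\frac{E(v-u)^+}{\tau}.
\]
In risk management, these tail means are called expected shortfalls. They depend only on primitives and satisfy $L<\ell\le u<R$.

\begin{proposition}\label{p:limit}
Full disclosure is an equilibrium under some menu if and only if $I\subseteq[L,R]$. More precisely:
\begin{enumerate}
\item Under every menu and in every equilibrium, the informed investor withholds $x$ with positive probability after each $r$ with $m\notin[L,R]$.
\item If $I\subseteq[L,R]$, full disclosure is an equilibrium under a menu built from the stock and options with strikes in $[L,R]$.
\end{enumerate}
\end{proposition}

To see where the tail mean comes from, consider an informed investor with news $u$ when the market expects full disclosure. Buying the stock and issuing a simple report earns her $(1-q)m+qu$. If she discloses everything, she can do no better than sell a straddle struck at $u$, which earns $W(u)=(1-q)R+qu$. She therefore withholds when $m>R$.

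The converse is more delicate, because a position that rewards one type for telling the truth may reward another for hiding. Our menu offers straddles at all strikes between $\ell$ and $u$. A straddle with a strike between $u$ and $R$ can be sold only together with a purchase of calls struck at $R$, and symmetrically on the downside.

When the initial evidence is strong enough, no menu can prevent the withholding from being misleading.

\begin{corollary}\label{c:mislead}
Under every menu and in every equilibrium, the informed investor issues a misleading report whenever $my<0$ and
\[
|y|<\frac{(1-q)(1-\beta)}{(1+q)(1+\beta)}\,|m|-\frac{3E|v|}{1-\alpha}.
\]
If $r$ is unbounded, this event has positive probability, and that probability does not depend on the menu.
\end{corollary}

We next study the complete menu with $q\in(0,1)$. Let $H$ be the distribution function of $Q$. The final price has the strictly increasing distribution function $F=qG+(1-q)H$. Let $a$ and $b$ be its quantiles at levels $\tau$ and $1-\tau$. We call $[a,b]$ the \emph{central band}. The gain from hiding news $z$ behind a report priced at $p$ is $\Delta(z,p)=\Pi(z,p)-\Pi(z,z)$.

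\begin{lemma}\label{l:band}
Take the complete menu, $q\in(0,1)$, and any $H$ with a finite mean. With $h(t)=1-q-2\min\{t,1-q\}$,
\begin{equation}\label{e:gain}
\Delta(z,p)=\int_p^z h(F(t))\,dt\quad\text{if }p\le z,\qquad
\Delta(z,p)=\int_z^p h(1-F(t))\,dt\quad\text{if }z\le p .
\end{equation}
\begin{enumerate}
\item If $p\in[a,b]$, then $\Delta(z,p)<0$ for all $z\ne p$.
\item If $p<a$, there is a finite $e(p)>a$ such that $\Delta(\cdot,p)$ is positive on $(p,e(p))$ and negative outside $[p,e(p)]$. If $p>b$, the mirror image holds, with $e(p)<b$.
\item If $p<p'$, then $\Delta(z,p)-\Delta(z,p')$ is strictly decreasing in $z$ on $[p,p']$ and constant on each side of this interval.
\end{enumerate}
\end{lemma}

With the complete menu, the investor's profit is the Wasserstein distance between her forecast of the price and the market's forecast. For the intuition, take $p<t<z$ and consider a bet that the price ends below $t$. The bet costs $F(t)$. An investor who discloses can sell it and keep $F(t)$. An investor who hides can buy it and earn $1-q-F(t)$. Hiding is better at this margin exactly when $F(t)<\tau$.

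\begin{proposition}\label{p:complete}
Take the complete menu and $q\in(0,1)$. An equilibrium exists. Moreover:
\begin{enumerate}
\item In every equilibrium, $\omega=0$ if and only if $0\in[a,b]$. If $a>0$, then $0<d<a$ and all suppressed news lies in $[d,e(d)]$. If $b<0$, then $b<d<0$ and all suppressed news lies in $[e(d),d]$.
\item In every equilibrium, if $m\in[a,b]$, then $s=m$ and the informed investor almost never issues the simple report. If $m\notin[a,b]$, she withholds $x$ with positive probability.
\item If $I\subseteq[\ell,u]$, full disclosure is the unique equilibrium outcome. Otherwise, it is not an equilibrium outcome.
\end{enumerate}
\end{proposition}

Part 3 shows that options can remove misleading disclosure altogether. Its condition holds, for example, if $x$ is symmetric about $\mu_0$, $\alpha\beta>1-q$, and $r$ is confined to a sufficiently short interval around $r_0$. Part 1 points in the other direction, since the initial price need not be central. The next result gives the exact extent of this failure. Define
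\[
\gamma_+=\Pr(m>0,\,v>0\mid\text{she knows }r),\qquad
\gamma_-=\Pr(m<0,\,v<0\mid\text{she knows }r).
\]

\begin{proposition}\label{p:suppress}
Take the complete menu and $q\in(0,1)$, and let $\bar\omega=\frac12-\frac{1-\alpha}{1-q}$.
\begin{enumerate}
\item If $\alpha\le(1+q)/2$, then $\omega=0$ in every equilibrium.
\item If $\alpha>(1+q)/2$, then $\omega<\bar\omega$ in every equilibrium. For every $\beta$ and every $\varepsilon>0$, there are distributions of $r$ and $x$ for which every equilibrium has $\omega>\bar\omega-\varepsilon$.
\item If $\alpha\gamma_+>(1+q)/2$, every equilibrium has $\omega>0$ and $d>0$. If $\alpha\gamma_->(1+q)/2$, every equilibrium has $\omega>0$ and $d<0$.
\end{enumerate}
\end{proposition}

Silence is worth imitating only while the price it produces lies in a tail. Each investor who stays silent makes that price more likely, so suppression limits itself. When $\alpha\le(1+q)/2$, uninformed investors alone make the price central.

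\section{Empirical Implications}\label{s:emp}

The results separate the two kinds of evidence. A better informed investor is easier to induce to disclose everything under a well-chosen menu. With the complete menu, she may instead begin to hide the initial evidence.

\begin{corollary}\label{c:cs}
\begin{enumerate}
\item The interval $[L,R]$ weakly expands with each of $\alpha$, $\beta$, and $q$.
\item Take the complete menu and $q\in(0,1)$. Fix $\beta$ and distributions with $\gamma=\max\{\gamma_+,\gamma_-\}>(1+q)/2$. Every equilibrium has $\omega=0$ when $\alpha\le(1+q)/2$, and $\omega>0$ when $\alpha>(1+q)/(2\gamma)$.
\end{enumerate}
\end{corollary}

Part 2 runs against the prediction of \citet{JK} that a sender who is more likely to be informed discloses more. It suggests looking for strategic silence among investors who are widely expected to report, at firms with active option markets.

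Proposition \ref{p:suppress} also signs the reaction to silence. When findings are sufficiently likely to be favorable, silence raises the price and only good news is suppressed. This fits firms whose main risk is a rare fraud. When findings are sufficiently likely to be unfavorable, as for a firm whose value rests on a long shot, silence lowers the price. Even then, and unlike in \citet{Dye}, the very worst news is not suppressed. With the stock alone, silence has no price effect in either case.

Finally, $[\ell,u]$ lies strictly inside $[L,R]$, so a restricted menu can support full disclosure where the complete menu cannot. For a sense of scale, let $q=1/2$ and let the news be close to normally distributed. The complete menu then accommodates initial evidence of up to about $0.67$ standard deviations, and the best menu up to about $1.27$.

\section{Extension}\label{s:ext}

We now turn from the best menu to the worst. We take $q=0$, so that the investor is the only source of information. The variance of her news that silence conceals is
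\[
\Lambda=E\big[(v-d)^2\,\mathbf 1\{\text{silence}\}\big].
\]

\begin{proposition}\label{p:worst}
Let $q=0$ and $\operatorname{Var}(v)<\infty$.
\begin{enumerate}
\item Under every menu and in every equilibrium,
\[
\frac{\Lambda}{\operatorname{Var}(v)}\le\frac{\omega(\alpha-\omega)}{1+\omega(\alpha-\omega)}\le\frac{\alpha^2}{4+\alpha^2}<\frac15 .
\]
\item For every $\alpha$, $\beta$, and $w\in(0,\alpha)$, there is a sequence of distributions, menus, and equilibria along which $\omega\to w$ and $\Lambda/\operatorname{Var}(v)\to w(\alpha-w)/(1+w(\alpha-w))$. Each menu is generated by the stock and a fixed quantity of one straddle.
\end{enumerate}
\end{proposition}

Taking $w$ near $\alpha$ shows that the initial evidence can be suppressed almost whenever it is received, even if $\alpha$ is small. In these equilibria, the investor sells the straddle and stays silent unless her news is large. Frequent suppression hides little variance, however. The straddle premium comes from the news that is disclosed, and she hides only news that is smaller than the premium. The bound on the concealed share is largest when she suppresses the initial evidence half of the time that she has it.

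\section{Conclusions}\label{s:con}

Gao and Lu trace investors' disclosure incentives to their freedom to choose a position. We find that more freedom can produce either more or less disclosure, and that both effects have exact limits.

Several questions remain open. First, for $q>0$ we assume that other sources reveal the investor's information. If they reveal $\theta$, the proof of Part 1 of Proposition \ref{p:limit} still applies, with $G$ replaced by the distribution of the final price under full disclosure. A partially informed investor's option profits then depend on more than her expectation, and we have not established the converse or Propositions \ref{p:complete} and \ref{p:suppress} for that case. Second, with derivatives we prove uniqueness only in Part 3 of Proposition \ref{p:complete}. The menus constructed for Propositions \ref{p:limit} and \ref{p:worst} depend on the distributions and may admit other equilibria. Third, Proposition \ref{p:worst} covers only $q=0$ and does not count information lost through simple reports. Finally, as in Gao and Lu, trades have no price impact.

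\appendix
\section*{Appendix}

We write $E[X;B]$ for $E[X\mathbf 1_B]$ and set $A=E|v|$.

\subsection*{Proof of Lemma \ref{l:basic}}

The lower bound in Part 1 is earned by buying or selling the stock. The upper bound follows from $f(c)-E[f(P)]\le E|P-c|$. Bayes' rule gives $E[v\mid Q]=Q$. Hence $E|Q-c|\le W(c)$ by Jensen's inequality, and therefore $E|P-c|\le W(c)$.

For Part 2, an informed investor can obtain the price $y$. A partially informed investor who is sometimes silent can obtain the price $m$, by Condition 3 of Definition \ref{d:eq}.

If the partially informed investor always issues the simple report, \eqref{e:bayes} is Bayes' rule. Otherwise $s=m$, and the second term vanishes, either by Bayes' rule or because the report is unused. Rewriting \eqref{e:bayes} as $(1-\beta+\beta E[\varphi\mid r])(s-m)=\beta E[(y-m)\varphi\mid r]$ gives \eqref{e:near}. \hfill$\square$

\subsection*{Proof of Proposition \ref{p:limit}}

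Since $E[v]=0$, we have $W(c)=c+2E(v-c)^+=-c+2E(c-v)^+$. Therefore
\begin{equation}\label{e:W}
W(u)=(1-q)R+qu,\qquad W(\ell)=-(1-q)L-q\ell .
\end{equation}

\subsubsection*{Step 1: No menu works outside $[L,R]$}

Fix $r$ with $m>R$, and suppose that the informed investor almost surely discloses $x$. Then $s=m$ by \eqref{e:bayes}. By Lemma \ref{l:basic}, the simple report earns at least $(1-q)m+qy$, and the elaborate report earns at most $W(y)$. By \eqref{e:W}, the first amount is strictly larger at $y=u$, and hence on a neighborhood of $u$. This neighborhood has positive probability given $r$, a contradiction. The case $m<L$ is symmetric. This proves Part 1. It also proves necessity, because $I\not\subseteq[L,R]$ implies $\Pr(m\notin[L,R])>0$.

\subsubsection*{Step 2: A target profit function}

Define
\[
U(z)=\begin{cases}
-z,&z\le L,\\
-(1-q)L-qz,&L\le z\le\ell,\\
W(z),&\ell\le z\le u,\\
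(1-q)R+qz,&u\le z\le R,\\
z,&z\ge R.
\end{cases}
\]
By \eqref{e:W}, $U$ is continuous. On $(\ell,u)$, the right derivative of $W$ is $2G-1\in[-q,q]$. Thus $U$ is convex, and its slopes on $(L,R)$ lie in $[-q,q]$. A convex function lies above its supporting lines. Hence, for all $z$, all $p\in[L,R]$, and all $c\in(L,R)$,
\begin{equation}\label{e:U}
U(z)\ge|z|,\qquad U(z)\ge|(1-q)p+qz|,\qquad U(z)\ge U(c)-q|z-c|.
\end{equation}
Call a position $f$, normalized so that $E[f(v)]=0$, \emph{safe} if
\begin{equation}\label{e:safe}
|f(z)|\le U(z)\quad\text{and}\quad|(1-q)f(p)+qf(z)|\le U(z)\qquad\text{for all }z\text{ and all }p\in[L,R].
\end{equation}
The stock is safe by \eqref{e:U}. Sign changes, convex combinations, and limits preserve safety.

\subsubsection*{Step 3: For every $c$, some safe position satisfies $f_c(c)=U(c)$}

For $c\notin(L,R)$, use a long or short position in the stock. For $c\in[\ell,u]$, let $f_c(z)=U(c)-|z-c|$, which has mean zero. For $c\in(u,R)$, let
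\[
f_c(z)=U(c)-|z-c|+\lambda_c(z-R)^+,\qquad\lambda_c=\frac{W(c)-U(c)}{E(v-R)^+}.
\]
This also has mean zero. The numerator of $\lambda_c$ equals $2E(v-c)^+-(1-q)(R-c)$. It is $0$ at $c=u$ and $2E(v-R)^+$ at $c=R$. It increases in between, because $\Pr(v>c)\le\tau$ there. So $\lambda_c\in[0,2]$, and $f_c$ respects the exposure limit. For $c\in(L,\ell)$, use the mirror image, with puts struck at $L$. By symmetry, it suffices to verify \eqref{e:safe} for $c\in[\ell,R)$. Fix $p\in[L,R]$.

\emph{Upper bounds.} We have $f_c(p)\le U(c)$. If $f_c(z)=U(c)-|z-c|$, then both $f_c(z)$ and $(1-q)f_c(p)+qf_c(z)$ are at most $U(c)-q|z-c|\le U(z)$. Otherwise $c>u$ and $z>R$. In this case $U(c)\le R$, so $f_c(p)\le z$ and $f_c(z)\le f_c(R)+z-R\le z$. Both bounds follow from $U(z)=z$.

\emph{Lower bounds.} Everywhere, $f_c(z)\ge U(c)-|z-c|\ge-|z|\ge-U(z)$. It remains to show that
\[
(1-q)|p-c|+q|z-c|\le U(c)+U(z).
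\]
If $(p-c)(z-c)\ge0$, the left side is $|(1-q)p+qz-c|\le U(z)+|c|$. Otherwise, it is
\[
\big|[(1-q)p+qc]-[(1-q)c+qz]\big|.
\]
Because $p$ and $c$ both lie in $[L,R]$, \eqref{e:U} bounds the two brackets in absolute value by $U(c)$ and $U(z)$.

\subsubsection*{Step 4: Verifying the equilibrium}

Take the menu generated by the positions $f_c$. All its members are safe. Under full disclosure with face-value prices, $P=v$. By Step 3 and \eqref{e:safe}, $\Pi(z,z)=U(z)\ge\Pi(z,p)$ for all $z$ and all $p\in[L,R]$. A deviation yields the price $0$ or the price $m$, and both lie in $I\subseteq[L,R]$. No type gains from deviating. \hfill$\square$

\subsection*{Proof of Corollary \ref{c:mislead}}

Let $\kappa$ be the coefficient on $|m|$. By symmetry, take $y<0<m$ with $|y|<\kappa m-3A/(1-\alpha)$. Lemma \ref{l:basic} gives $\Pi(z,p)\le(1-q)|p|+q|z|+A$. An informed investor with news $z$ who issues the simple report must earn at least $|z|$, so $|z|\le|s|+A/(1-q)$. Substituting into \eqref{e:bayes} gives
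\[
(1-\beta)(m-s)\le\beta\Big(2s^++\frac{A}{1-q}\Big).
\]
Hence $(1-q)s^+\ge(1+q)\kappa m-A>0$. So $s>0$, and the simple report earns type $y$ at least
\[
(1-q)s-q|y|>|y|+\frac{2A}{1-\alpha}.
\]
Bayes' rule gives $|d|\le A/(1-\alpha)$. Thus silence and the elaborate report each earn at most $|y|+2A/(1-\alpha)$, and the simple report is uniquely optimal. The last claim holds because $y$ has full support given $r$. \hfill$\square$

\subsection*{Proof of Lemma \ref{l:band}}

Let $F_1$ be the distribution function that puts mass $1-q$ on $p$ and mass $q$ on $z$. For any position,
\[
\int f\,dF_1-\int f\,dF=\int f'(t)\,(F(t)-F_1(t))\,dt .
\]
Choosing $f'$ to be the sign of $F-F_1$ gives $\Pi(z,p)=\int|F-F_1|\,dt$. If $p<z$, replacing $p$ by $z$ changes the integrand only on $[p,z)$, from $|1-q-F|$ to $F$. Since $|1-q-t|-t=h(t)$, this proves the first formula in \eqref{e:gain}. The second is symmetric.

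The function $h(F(t))$ is positive for $t<a$, negative for $t>a$, and tends to $-(1-q)$ as $t\to\infty$. Likewise, $h(1-F(t))$ is positive for $t>b$, negative for $t<b$, and tends to $-(1-q)$ as $t\to-\infty$. Parts 1 and 2 follow.

By \eqref{e:gain}, the difference in Part 3 is constant on each side of $[p,p']$. Inside, its derivative is almost everywhere
\[
h(F)+h(1-F)=2\big(1-q-\min\{F,1-q\}-\min\{1-F,1-q\}\big).
\]
This is negative, because $0<F<1$ and $0<q<1$. \hfill$\square$

\subsection*{Proof of Proposition \ref{p:complete}}

\subsubsection*{Step 1: The price of a simple report}

If $s>m$, then \eqref{e:bayes} requires some informed investors with $y>s$ to issue the simple report. They have $\Delta(y,s)\ge0$, so $s<a$ by Lemma \ref{l:band}. Similarly, $s<m$ implies $s>b$. Hence
\begin{equation}\label{e:loc}
m<a\ \Rightarrow\ m\le s<a,\qquad m\in[a,b]\ \Rightarrow\ s=m,\qquad m>b\ \Rightarrow\ b<s\le m .
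\end{equation}
Part 2 now follows from Lemma \ref{l:band}, since $y$ has a positive density given $r$.

\subsubsection*{Step 2: The price of silence}

By Lemma \ref{l:basic}, suppressed news satisfies $\Delta(v,d)\ge0$. Bayes' rule reads
\[
(1-\alpha)d=E[v-d;\text{suppression}].
\]
If $d\in[a,b]$, only news equal to $d$ can be suppressed, so $\omega=0$ and $d=0$. If $d<a$, suppressed news lies in $[d,e(d)]$. Then $0\le d<a$, with $d>0$ exactly when $\omega>0$. The case $d>b$ is symmetric. These three cases therefore correspond to $0\in[a,b]$, $a>0$, and $b<0$.

It remains to exclude $d=0<a$. In that case, consider a partially informed investor with $0<m<a$. By \eqref{e:loc} and Lemma \ref{l:band}, $\Delta(m,s)\le0<\Delta(m,0)$, so she stays silent. Such investors have positive probability. Thus $\omega>0$ and $d>0$, a contradiction. The case $b<0=d$ is symmetric. This proves Part 1.

\subsubsection*{Step 3: Full disclosure}

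Under full disclosure, $F=G$ and $[a,b]=[\ell,u]$. If $I\subseteq[\ell,u]$, full disclosure is an equilibrium by Lemma \ref{l:band}. If not, Part 2 rules it out.

Now let $I\subseteq[\ell,u]$ and take any equilibrium. By Parts 1 and 2, it suffices to prove $I\subseteq[a,b]$. Suppose that $\inf I<a$; the other case is symmetric. Then $\ell<a$, so $\Pr(v<a)>\tau$.

An investor whose news is outside $[a,b]$ obtains a price outside $[a,b]$. For the uninformed investor, this follows from Step 2. For a partially informed investor who reports, it follows from \eqref{e:loc}. Every other investor has $\Delta(v,Q)\ge0$, so it follows from Lemma \ref{l:band}.

If $\sup I\le b$, neither $d$ nor any $s(r)$ exceeds $b$. Then $v<a$ implies $P<a$, so $\Pr(P<a)>\tau$. If $\sup I>b$, then $u>b$ and $\Pr(v>b)>\tau$, so $\Pr(P\notin[a,b])>2\tau$. Each conclusion contradicts the definition of $a$ and $b$. This proves Part 3.

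\subsubsection*{Step 4: Simple reports under a conjectured price distribution}

We turn to existence. Fix a number $d$ and a distribution $H$ with a finite mean, and compute $\Delta$ from $F=qG+(1-q)H$. Measure the distance between $H$ and $H'$ by $\int|H-H'|\,dt$. By \eqref{e:gain}, $\Delta$ is continuous in $(H,z,p)$.

Fix $r$. Call $\varphi:\mathbb R\to[0,1]$ a \emph{best response to $s$} if it is measurable, equals $1$ where $\Delta(y,s)>\max\{0,\Delta(y,d)\}$, and equals $0$ where the reverse strict inequality holds. Let $\Psi(s)$ be the set of values that the left side of \eqref{e:bayes} takes over best responses. This set is a compact interval. By Fatou's lemma, its upper endpoint is upper semicontinuous in $(H,d,s)$, and its lower endpoint is lower semicontinuous.

Let $\varphi$ and $\varphi'$ be best responses to $s<s'$. We claim that
\[
(y-s)\varphi(y)\ge(y-s')\varphi'(y)\qquad\text{for all }y .
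\]
If the right side is positive, then $y>s'$ and $\Delta(y,s')\ge0$, so $s'<a$. By \eqref{e:gain}, $\Delta(y,s)>\Delta(y,s')$. Hence $\varphi(y)=1$, and the inequality holds. If the left side is negative, the symmetric argument gives $\varphi'(y)=1$. In the remaining case, the inequality holds by the signs of its two sides.

Thus $\Psi$ decreases at a rate of at least $1-\beta$, and there is exactly one $s=s(r)$ with $0\in\Psi(s)$. This solution satisfies \eqref{e:near}. Boundedness, uniqueness, and the closed graph of $\Psi$ make it continuous in $(H,d)$. It is measurable in $r$, because the endpoints of $\Psi$ are measurable in $r$ and monotone in $s$. Choose $\varphi$ to satisfy \eqref{e:bayes} by mixing the two best responses that attain the endpoints. When an informed investor does not issue the simple report, she takes the better of her other two choices.

If $s\ne m$, then $s$ is the only optimal price for the partially informed investor. To see this, let $s>m$. Then some $y>s$ has $\varphi(y)>0$, so $s<a$ and $\Delta(y,s)\ge\Delta(y,d)$. By \eqref{e:gain}, this excludes $d<s$. If $d>s$, Part 3 of Lemma \ref{l:band} gives
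\[
\Delta(m,s)-\Delta(m,d)>\Delta(y,s)-\Delta(y,d)\ge0 .
\]
If $d=s$, there is nothing to prove. The case $s<m$ is symmetric. We let her issue the simple report whenever it is optimal. Condition 3 of Definition \ref{d:eq} and Bayes' rule for simple reports then hold.

\subsubsection*{Step 5: A fixed point}

Almost every type has a unique optimal price. A partially informed investor can be indifferent between distinct prices only if $s=m$ and $\Delta(m,d)=0$, which has probability zero. For the informed investor, $\Delta(y,s)=0$ and $\Delta(y,d)=0$ each have at most two solutions. The remaining tie is $\Delta(y,p)=\Delta(y,p')>0$, where $p<p'$ are $s$ and $d$ in increasing order. Lemma \ref{l:band} allows at most one such $y$ in $[p,p']$. If $y>p'$, positivity forces $p'<a$, and then $\Delta(y,p)>\Delta(y,p')$. The case $y<p$ is symmetric.

Let $Q(H,d)$ be the random price generated by Step 4. It follows that $Q(H_n,d_n)\to Q(H,d)$ almost surely whenever $(H_n,d_n)\to(H,d)$. Set $K=1+A/(1-\alpha)$. For $|d|\le K$, inequality \eqref{e:near} bounds $|Q(H,d)|$ by the integrable variable
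\[
Z=K+|v|+|m|+\frac{\beta}{1-\beta}\,r\,E|x-\mu_0| .
\]
Let $\mathcal H$ be the set of distributions that put mass at most $\Pr(Z>t)$ outside $[-t,t]$ for every $t\ge0$. This set is convex, weakly closed, and uniformly integrable. It is therefore compact in our metric, and $H\mapsto H-G$ embeds it in $L^1(\mathbb R)$.

Map $(H,d)\in\mathcal H\times[-K,K]$ to the distribution of $Q(H,d)$ and the point of $[-K,K]$ nearest to $d-E[Q(H,d)]$. This map is continuous by dominated convergence, so it has a fixed point by Schauder's theorem. Simple and elaborate reports are correctly priced, so
\[
E[Q]=E[Q-v]=E[d-v;\text{silence}].
\]
This is at least $(1-\alpha)K-A>0$ when $d=K$, and is likewise negative when $d=-K$. The fixed point therefore has $|d|<K$ and $E[Q]=0$. This is Bayes' rule for silence, so the fixed point is an equilibrium. \hfill$\square$

\subsection*{Proof of Proposition \ref{p:suppress}}

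\subsubsection*{Step 1: The upper bound}

Let $\omega>0$. By Proposition \ref{p:complete} and symmetry, we may assume $0<d<a$. The final price is at most $d$ if the investor is uninformed. It equals $d$ if she suppresses the evidence and is not exposed. Hence
\[
\frac{1-q}{2}>F(d)\ge1-\alpha+(1-q)\omega ,
\]
which gives $\omega<\bar\omega$. Since $\bar\omega\le0$ when $\alpha\le(1+q)/2$, this proves Part 1 and the bound in Part 2.

\subsubsection*{Step 2: Sharpness}

Let $\alpha>(1+q)/2$ and $n\ge2$. Let $x=1+\xi/n^2$, where $\xi$ is standard normal. With probability $1-1/n$, draw $r$ uniformly from $[n+1-1/n,\,n+1+1/n]$. Otherwise, draw it from the exponential distribution with mean one. Then $r_0=n$, $m=r-n$, and $y=m+r\xi/n^2$.

Let $T$ be the event that the investor knows $r$, that $|m-1|\le1/n$, and that $|v-m|\le n^{-1/2}$. By \eqref{e:near}, there is a sequence $\delta_n\to0$, independent of the equilibrium, such that $\Pr(T)\ge\alpha-\delta_n$ and both $v$ and $s$ lie within $\delta_n$ of $1$ on $T$. Moreover, $E(v-1)^+\le E(m-1)^++E|y-m|\le3/n$. Since $\omega\le\alpha$,
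\[
d\le\frac{\omega+3/n}{1-\alpha+\omega}\le\alpha+\frac{3}{n(1-\alpha)} .
\]

Suppose that for arbitrarily large $n$ some equilibrium has $\omega\le\bar\omega-\varepsilon$. On $T$, a final price below $1-\delta_n$ requires suppression without exposure. Thus, for $t<1-\delta_n$,
\[
F(t)\le1-\alpha+\delta_n+(1-q)\omega\le\tau-(1-q)\varepsilon+\delta_n .
\]
Now use \eqref{e:gain} and $|h|\le1$. For large $n$, every type in $T$ has
\[
\Delta(v,d)\ge2(1-\delta_n-d)\big((1-q)\varepsilon-\delta_n\big)-2\delta_n,\qquad\Delta(v,s)\le2\delta_n .
\]
The first bound has lower limit at least $2(1-\alpha)(1-q)\varepsilon>0$. So for large $n$, all types in $T$ strictly prefer silence. Then $\omega\ge\alpha-\delta_n>1/2>\bar\omega$, a contradiction.

\subsubsection*{Step 3: The direction of suppression}

Let $B$ be the event that the investor knows $r$, $m>0$, and $v>0$. Assume $\Pr(B)=\alpha\gamma_+>1-\tau$.

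If $b<0$, then $d$, $s$, and $v$ all exceed $b$ on $B$, by \eqref{e:loc} and Proposition \ref{p:complete}. Thus $\Pr(P>b)>1-\tau>\tau$, which is impossible. If $a\le0\le b$, then $\omega=0$, and \eqref{e:loc} gives $s>0$ on $B$. Thus $F(0)\le1-\Pr(B)<\tau$, contradicting $a\le0$. Hence $a>0$, and Proposition \ref{p:complete} gives $\omega>0$ and $d>0$. The other case is symmetric. \hfill$\square$

\subsection*{Proof of Corollary \ref{c:cs}}

The convex function $c+E(v-c)^+/\tau$ has right derivative $1-\Pr(v>c)/\tau$. It is therefore minimized at $u$, with value $R$. For each $c$, it increases with $q$. It also weakly increases with $\alpha$ and $\beta$, because Jensen's inequality gives $E(y-c)^+\ge E(m-c)^+\ge(-c)^+$. So $R$ weakly increases with all three parameters. The argument for $L$ is symmetric. Part 2 follows from Proposition \ref{p:suppress}, since $\gamma$ does not depend on $\alpha$. \hfill$\square$

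\subsection*{Proof of Proposition \ref{p:worst}}

\subsubsection*{Step 1: The bound}

Let $\sigma=E|P-d|$, and let $\pi=\alpha-\omega$ be the probability that the investor is not silent. By Lemma \ref{l:basic}, suppressed news satisfies $|v|\le\Pi(v,v)\le\Pi(v,d)\le\sigma$. Since $P=d$ after silence and $E[P]=0$, the Cauchy--Schwarz inequality gives $\sigma^2\le\pi(\operatorname{Var}(P)+d^2)$. Using $\omega\pi\le1-\pi$, we obtain
\[
\Lambda=E[v^2;\text{silence}]-(1-\pi)d^2\le\omega\sigma^2-(1-\pi)d^2\le\omega\pi\operatorname{Var}(P).
\]
Also, $\operatorname{Var}(v)=\operatorname{Var}(P)+E(v-P)^2\ge\operatorname{Var}(P)+\Lambda$. These two inequalities and $\omega\pi\le\alpha^2/4$ prove Part 1.

\subsubsection*{Step 2: An equilibrium with one straddle}

For given distributions, define strategies and prices as follows.

If $|m|\le1$, set $s=m$. The partially informed investor is silent. The informed investor is silent if $|y|\le1$ and issues an elaborate report otherwise.

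If $m>1$, choose $s\in[1,m]$ and $\phi\in(0,1]$, with $\phi=1$ whenever $s>1$, such that
\[
(1-\beta)(m-s)-\beta\phi\,E\big[(s-y)\mathbf 1\{|y|\le s\}\mid r\big]=0 .
\]
Such a choice exists. At $\phi=1$, which gives Gao and Lu's pooling condition for $q=0$, the left side is continuous and strictly decreasing in $s$, and it is negative at $s=m$. If it is nonnegative at $s=1$, take its root. Otherwise, take $s=1$ and lower $\phi$ until equality holds. The partially informed investor issues the simple report. An informed investor with $|y|\le s$ issues it with probability $\phi$ and is otherwise silent. One with $|y|>s$ issues an elaborate report. Treat $m<-1$ symmetrically.

Define $d$ by Bayes' rule. All silent investors have $|v|\le1$, so $|d|\le1$. Suppose that $\sigma=E|P-d|\ge1$, and take the menu generated by the stock and the position $|z-d|/\sigma$. This position costs $1$, so
\[
\Pi(z,p)=\max\Big\{|p|,\ \Big|1-\frac{|p-d|}{\sigma}\Big|\Big\}.
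\]
The second term is at most $\max\{1,|p|\}$. Profit thus equals $|p|$ when $|p|\ge1$, is at most $1$ when $|p|\le1$, and equals $1$ at $p=d$. The strategies are therefore optimal, and they form an equilibrium.

\subsubsection*{Step 3: Approaching the bound}

Fix $w\in(0,\alpha)$ and $\eta\in(0,1)$. Set $\pi=\alpha-w$ and $M=(1+\eta)/\pi>1$. Let $x=1+\xi/n$, with $\xi$ standard normal, and let $r=M+2+m$. Give $m$ a symmetric density that is positive on $[-M-1,M+1]$ and zero elsewhere. Choose it so that, as $n\to\infty$, the distribution of $m$ converges to the one with mass $w/(2\alpha)$ at each of $\pm(1-\eta)$ and mass $\pi/(2\alpha)$ at each of $\pm M$.

Apply Step 2. We have $y-m\to0$ in probability. The constructed prices satisfy \eqref{e:bayes}, so $s-m\to0$ uniformly by \eqref{e:near}. Outside an event of vanishing probability, an investor with $|m|$ near $1-\eta$ is silent, and one with $|m|$ near $M$ reports and obtains a price near $m$. Both $|v|$ and $|P|$ are bounded by $M+1+(2M+3)|\xi|$, so first and second moments converge:
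\[
d\to0,\quad\omega\to w,\quad\sigma\to1+\eta,\quad\Lambda\to w(1-\eta)^2,\quad
\operatorname{Var}(v)\to w(1-\eta)^2+\frac{(1+\eta)^2}{\pi}.
\]
In particular, $\sigma\ge1$ for large $n$, so the construction is an equilibrium. Letting $\eta\to0$ along a diagonal sequence gives $\Lambda/\operatorname{Var}(v)\to w\pi/(1+w\pi)$. \hfill$\square$

\end{document}
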